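\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[square]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{Gradual flip-flopping: polarization with vanishing adjustment costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two office-seeking candidates choose platforms, learn the location of the median voter, and re-position at an electoral and an organizational cost, as in Fournier, Grillo and Tsodikovich (2023). We let them split a change into several announcements, which they pay for simultaneously and in advance. Polarization then survives as the unit costs vanish. For every bounded density of the median voter, in any dimension, the ex-ante platforms stay apart with probability arbitrarily close to one in every equilibrium. For small costs an equilibrium exists if ties are settled before the campaign. If the density is close to a Gaussian with a unique direction of largest variance, small costs sustain pure platforms that diverge approximately along that direction, including in cases where the Downsian game has no pure equilibrium.
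\end{abstract}

\section{Introduction}

A politician who wants to change position does not have to do it at once. Barack Obama opposed same-sex marriage in 2008, called his view evolving in 2010, and endorsed it in 2012. When voters react more than proportionally to large reversals, a sequence of small ones does less damage. Each of them, however, has to be publicized.

\citet{FGT}, henceforth FGT, ask how the prospect of a costly flip-flop shapes the platforms chosen before a campaign. Their candidates can adjust once, and they diverge if adjusting is expensive enough. If it is cheap, there is no equilibrium with pure platforms, and there are approximate equilibria at the center. This suggests that adjustment costs explain polarization only when they are large. We show that this conclusion rests on the single adjustment. With the same two costs and gradual moves, arbitrarily small costs produce polarization that does not vanish.

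\textbf{Model.} Candidates choose platforms in $\R^n$ before the median voter $m$ is revealed. They then simultaneously choose a \emph{campaign}, which is a finite sequence of adjustments. Each adjustment costs the candidate $\phi$, and lowers voters' evaluation of him by $a$ times its squared length. The game of FGT is the case of one dimension, a uniform median and at most one adjustment. We study what happens as $(1+a)\phi\to0$. This includes the case where both costs vanish, at any relative speed.

\textbf{Results.} The payoff of a candidate at $x$ against an opponent at $z$ does not tend to the Downsian payoff $\P(|m-x|<|m-z|)$. It tends to
\begin{equation}\label{eq:G}
G(x,z)=\E\left[\Big(1-\frac{|m-x|^2}{|m-z|^2}\Big)^+\right],
\end{equation}
in which neither cost appears. Theorem~\ref{th:general} shows that, for any bounded density and any number of issues, platforms stay apart in all equilibria, pure or mixed, and total spending stays bounded away from zero. It also gives existence for small costs when the tie-breaking coin is tossed before the campaign.

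With a uniform median, an equilibrium with pure and distinct platforms exists for all $a>0$ and $\phi\in(0,\frac12)$. As costs vanish, the platforms tend to about $0.37$ and $0.63$.

Theorem~\ref{th:gauss} treats a Gaussian median in any dimension, with a unique direction of largest variance $\sigma^2$. Up to labels, the limit game has exactly one stable pure equilibrium. The candidates split along that direction, by a distance between $0.5\,\sigma$ and $1.6\,\sigma$, and agree in all orthogonal directions. This equilibrium persists for small positive costs and for all nearby smooth densities, symmetric or not.

\textbf{Contribution.} The Downsian model predicts convergence with one issue, and typically has no pure equilibrium with several. Our results show that a vanishing friction overturns the first prediction, and removes the second difficulty on an open set of densities. The candidates are identical, share a prior, and have no policy preferences.

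Two assumptions matter. Announcements are bought before the rival's purchase is observed, and no uncertainty about voters remains once $m$ is known. We do not study campaigns in which either assumption fails. Also, the polarization concerns the ex-ante platforms and, often, the loser's final platform. The winner's final platform does approach $m$.

\textbf{Extension.} On a compact policy space, and with the coin tossed before the campaign, we allow other electoral penalties. Divergence survives with positive probability for any convex penalty that behaves like $r^p$ for small steps $r$, with $p>1$. A concave penalty restores the Downsian payoffs.

\textbf{Literature.} Besides FGT, the closest paper is \citet{EK}. There, parties choose platforms on a line and their candidates pay to depart from them in each constituency. Parties differentiate to soften this contest, and lower campaign costs increase differentiation. \citet{ABM} and \citet{Z} obtain divergence from a later competition in valence. In \citet{BCT}, the price of advertising affects neither spending nor polarization. The idea that a contest can keep its force when effort becomes cheap is therefore not new. We show that the two costs of FGT jointly generate such a contest, identify its limit \eqref{eq:G}, and analyze the resulting location game in any dimension.

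Our second stage is an all-pay auction. Its solution adapts the arguments of \citet{HR}, \citet{BKV} and \citet{S}. For discrete bids, see \citet{DJ}.

\citet{C} argues that convergence is robust to small changes in the assumptions of \citet{D}. \citet{K} shows that slightly different priors allow very polarized equilibria, among many others. With several issues, pure equilibria require strong symmetry \citep{P}, and \citet{X} restores them when candidates differ enough in fixed characteristics. \citet{B} also obtains divergence along a principal component. His parties value power concavely, his game has a potential for symmetric electorates, and the component is that of voters' positions. In our case it is that of the candidates' uncertainty.

\textbf{Outline.} Section~\ref{s:model} describes the game, Section~\ref{s:eq} solves it, and Section~\ref{s:ext} considers other penalties. The appendix contains the proofs.

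\section{The Model}\label{s:model}

The policy space is $\R^n$ with the Euclidean norm. The median voter's ideal point $m$ has a bounded density $f$. Candidate $i\in\{1,2\}$ first chooses an ex-ante platform $x_i$. A \emph{campaign with $k\ge0$ steps} is a sequence $y^0=x_i,y^1,\dots,y^k$ in $\R^n$. A voter with ideal point $t$ evaluates it by
\begin{equation}\label{eq:u}
u_t=-|t-y^k|^2-a\sum_{l=1}^k|y^l-y^{l-1}|^2,\qquad a>0.
\end{equation}
We call $L_i=-u_m$ the \emph{loss} of $i$'s campaign. The candidate with the smaller loss is elected.\footnote{The utility difference between two campaigns is affine in $t$. So this is majority rule whenever the electorate has a density that is positive near $m$ and every hyperplane through $m$ divides it equally. No symmetry is imposed on $f$.}

Office is worth $1$, and a campaign with $k$ steps costs $k\phi$, where $\phi\in(0,\frac12)$. We discard campaigns that cost $1$ or more, which are weakly dominated by staying put. Thus $k\le K$, and we write
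\[
K=\max\{k:k\phi<1\}\ge2,\qquad \eta=1-K\phi\in(0,\phi],\qquad \eps=(1+a)\phi .
\]
We call $\eps$ the \emph{friction}. Play proceeds in four steps.
\begin{enumerate}
\item \textbf{First Stage:} The platforms $x_1,x_2$ are chosen simultaneously and observed.
\item \textbf{Information Shock:} Both candidates learn $m$.
\item \textbf{Second Stage:} The campaigns are chosen simultaneously.
\item \textbf{The Voting:} The smaller loss wins.
\end{enumerate}
A fair coin decides ties. It is either \emph{late}, tossed at the vote as in FGT, or \emph{early}, tossed publicly at the information shock. Results hold under both rules unless we say otherwise.

An \emph{equilibrium} is a subgame-perfect equilibrium in measurable behavior strategies. It has \emph{pure platforms} if nobody randomizes in the first stage.

\section{Equilibrium analysis}\label{s:eq}

We first compute the payoffs of the second stage, then turn to the platforms, and finally describe the flip-flops that occur.

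\subsection{Second Stage: Choice of Campaigns}

Let $d_i=|m-x_i|$. By Lemma~\ref{l:path}, the smallest loss that candidate $i$ can reach in $k$ steps is
\begin{equation}\label{eq:L}
\frac{a\,d_i^2}{a+k},
\end{equation}
and he reaches it by equal steps towards $m$. Splitting a move in $k$ parts thus divides the electoral cost $a$ by $k$. The best path does not depend on the opponent. What has to be simultaneous is therefore only the purchase of the steps, as when air time is booked in advance.

Every subgame has an equilibrium, because an equilibrium of the finite game restricted to these best paths remains one in the full subgame. It can be selected measurably, since the finite game depends only on finitely many comparisons of losses.

\begin{definition}
If $d_i<d_j$, then $i$ is the \emph{favorite}, $j$ is the \emph{challenger}, and $\rho=d_i^2/d_j^2$ is the \emph{closeness} of the race. The subgame is \emph{regular} if moreover $\rho>0$ and $\rho\ne\frac{a+k}{a+l}$ for all $0\le k,l\le K$.
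\end{definition}

When $x_1\ne x_2$, almost every $m$ gives a regular subgame. Put $\rho_k=\frac{a+k}{a+K}$. By \eqref{eq:L}, $k$ steps make the favorite unbeatable exactly when $\rho<\rho_k$. Let $k^*$ be the smallest such $k$, and set
\begin{equation}\label{eq:pi}
\pi(\rho)=1-\phi k^*=\eta+\phi\,\#\{0\le k<K:\rho<\rho_k\}.
\end{equation}

\begin{proposition}[Different ex-ante platforms]\label{p:second}
In every equilibrium of a regular subgame, the favorite gets $\pi(\rho)$ and the challenger gets $0$. The challenger stays put with probability at least $\pi(\rho)$, and he then loses.
\end{proposition}

\begin{proposition}[Identical ex-ante platforms]\label{p:diag}
If $x_1=x_2\ne m$, all equilibrium payoffs lie in $[0,\phi]$. With the early coin, each candidate expects $\eta/2$ before the toss. With the late coin, there is an equilibrium in which each gets $\eta/2$ if $K$ is even, and $(\eta+\phi)/2$ if $K$ is odd.
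\end{proposition}
\begin{proof} See Appendix~\ref{a:second} for both propositions.\end{proof}

Fix any equilibria of the subgames. Let $g_i(x,z)$ be the expected payoff of candidate $i$ when he chooses $x$ and his opponent chooses $z$. For $x\neq z$ it is determined by \eqref{eq:pi}, and we write $g(x,z)$.

The number $k^*$ is the least nonnegative integer above $\rho K-a(1-\rho)$, so $\rho K-a<k^*\le\rho K+1$. Since $1-\phi\le K\phi<1$, we get $|\pi(\rho)-(1-\rho)|\le\eps$. Together with Proposition~\ref{p:diag}, this yields
\begin{equation}\label{eq:approx}
|g_i(x,z)-G(x,z)|\le\eps\qquad\text{for all }x,z\in\R^n .
\end{equation}

With a single adjustment, the favorite is safe after paying $\phi$. Here, cheaper announcements let the challenger threaten to buy more of them. He can spend almost the whole value of office, and the favorite needs about a fraction $\rho$ of that budget to be safe. A narrow lead is then worth almost nothing.

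\subsection{First Stage: Choice of Ex-Ante Platforms}

\begin{definition}
The \emph{limit game} is the symmetric game with strategy set $\R^n$ and payoff $G$.
\end{definition}

The function $G$ is continuous, by dominated convergence, and it vanishes when $x=z$.

\begin{theorem}[Polarization with vanishing costs]\label{th:general}
Let $f$ be any bounded density on $\R^n$.
\begin{enumerate}[(i)]
\item With the early coin, an equilibrium exists whenever $\eps$ is small enough.
\item Along any sequence of equilibria with $\eps\to0$, the first-stage strategies have weak limit points, and each of them is a Nash equilibrium of the limit game.
\item For every $\beta>0$ there are $\delta>0$ and $\bar\eps>0$, depending only on $f$ and $\beta$, such that in every equilibrium with $\eps\le\bar\eps$,
\[
\P\big(|x_1-x_2|\ge\delta\big)\ge1-\beta .
\]
\item There is $c>0$, depending only on $f$, such that the expected total organizational cost is at least $c$ in every equilibrium with $\eps$ small enough.
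\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a:general}.\end{proof}

In the environment of FGT, the platforms can be computed, and their region of non-existence disappears.

\begin{proposition}[Uniform median]\label{p:unif}
Let $m$ be uniform on $[0,1]$.
\begin{enumerate}[(i)]
\item For all $a>0$ and $\phi\in(0,\frac12)$ there is an equilibrium with pure platforms $\big(\frac{\theta}{1+\theta},\frac1{1+\theta}\big)$, where $\theta=\sqrt{\rho_k}$ for some $k<K$.
\item Let $\theta^*\approx0.5936$ be the root in $(0,1)$ of $\log\frac{2}{1-\theta}=1+\theta$. Along any sequence of equilibria with pure platforms $x_1\le x_2$ and $\eps\to0$,
\[
(x_1,x_2)\to\Big(\frac{\theta^*}{1+\theta^*},\frac1{1+\theta^*}\Big)\approx(0.3725,\,0.6275),
\]
and each payoff tends to $1-\theta^*$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{a:unif}.\end{proof}

In this limit the platforms are a quarter of the interval apart. The campaign absorbs $2\theta^*-1$, or about $19\%$, of the value of office.

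We now turn to several issues. Call a pure equilibrium of the limit game \emph{stable} if it is locally asymptotically stable when each candidate follows the gradient of his own payoff. To compare $C^2$ densities, we use the norm
\[
\|f\|=\sum_{|\alpha|\le2}\int(1+|m|)^2\,|\partial^\alpha f(m)|\,dm .
\]

\begin{theorem}[Pure platforms with several issues]\label{th:gauss}
Let $f$ be the density of $N(0,\Sigma)$ on $\R^n$, $n\ge1$. Suppose that the largest eigenvalue $\sigma^2$ of $\Sigma$ is simple, with unit eigenvector $e_1$. There is a number $s\in\big(\sigma/4,\ \sigma\sqrt{2/\pi}\big)$ with the following properties.
\begin{enumerate}[(i)]
\item The pair $(se_1,-se_1)$ is a strict equilibrium of the limit game.
\item Every pure equilibrium of the limit game is of the form $(w,-w)$, with $w$ an eigenvector of $\Sigma$. It is stable if and only if $w=\pm se_1$.
\item For every $\beta>0$ there is $\delta>0$ such that the following holds. If $\eps\le\delta$ and $m$ has a $C^2$ density $\tilde f$ with $\|\tilde f-f\|\le\delta$, the game has an equilibrium with pure platforms within distance $\beta$ of $se_1$ and $-se_1$.
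\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a:gauss}.\end{proof}

Part (iii) is false with a single adjustment when $n\ge2$. Suppose that $\tilde f$ has no median in all directions, so that
\[
b=\min_z\max_{|e|=1}\P\big((m-z)\cdot e>0\big)>\tfrac12 .
\]
Given pure platforms, some candidate gets at most $\frac12$. By locating next to his opponent he can get almost $(1-\phi)b$. So there is no equilibrium with pure platforms for small $\phi$, and the same argument applies to the Downsian game.

Such densities exist arbitrarily close to $f$. Move a little mass smoothly from $\{m_2>m_1>0\}$ to $\{m_1>m_2>0\}$. The coordinates $m_1$ and $m_2$ keep median zero, but $m_1-m_2$ does not.

\subsection{Adjustments along the equilibrium path}

The next result describes who flip-flops, and with what success, when the friction is small. The limiting distributions are those of the continuous all-pay auction \citep{HR}.

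\begin{proposition}[Flip-flops with small costs]\label{p:path}
Consider equilibria of a sequence of regular subgames in which $\eps\to0$ and the distances tend to $0<d_1<d_2$. Let $\rho=d_1^2/d_2^2$. In the limit:
\begin{enumerate}[(i)]
\item the favorite moves with probability one, and his spending is uniform on $[0,\rho]$;
\item the challenger moves with probability $\rho$, and his spending is then uniform on $[0,1]$;
\item a challenger who moves wins with probability $\frac12$;
\item the winner's final platform tends to $m$ in probability.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{a:path}.\end{proof}

As in FGT, the favorite flip-flops more often than the challenger. The predictions on success differ. In FGT a favorite who moves always wins, and a challenger who moves wins with probability $\phi$. Here the former loses with probability $\rho/2$, and the latter has even odds. In the limit of Proposition~\ref{p:unif}, the challenger is still at his ex-ante platform on election day with probability $\E[1-\rho]=2(1-\theta^*)\approx0.81$.

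\section{Other electoral penalties}\label{s:ext}

Replace the penalty $a|y^l-y^{l-1}|^2$ in \eqref{eq:u} by $h(|y^l-y^{l-1}|)$, where $h$ is a fixed, continuous and strictly increasing function with $h(0)=0$. In this section the coin is early, and ex-ante platforms lie in a compact set $X$ that contains the support of $f$.

\begin{proposition}[Convex and concave penalties]\label{p:ext}\leavevmode
\begin{enumerate}[(i)]
\item Suppose that $h$ is convex and $h(r)\sim ar^p$ as $r\to0$, with $a>0$ and $p>1$. As $\phi\to0$, the payoffs $g_i$ converge uniformly on $X^2$ to
\[
G_p(x,z)=\E\Big[\Big(1-\Big(\frac{|m-x|}{|m-z|}\Big)^{p/(p-1)}\Big)^+\Big].
\]
There is $\delta>0$ such that, for all small $\phi$, the first stage has $\delta$-equilibria and each of them satisfies $\P(|x_1-x_2|\ge\delta)\ge\delta$.
\item If $h$ is concave, then $\big|g_i(x,z)-\P(|m-x|<|m-z|)\big|\le\phi$ for all $x\ne z$.
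\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{a:ext}.\end{proof}

In particular, every smooth convex penalty with $h'(0)=0<h''(0)$ leads to the same limit \eqref{eq:G}. In these two classes of penalties, the Downsian limit fails exactly when voters forgive a change more easily if it comes in parts. The level of the penalty plays no role.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

Payoffs are extended to mixed strategies by integration. We write $B_r$ for the closed ball of radius $r$ around the origin. We use two classical facts.
\begin{itemize}
\item A symmetric two-player game with a compact metric strategy set and continuous payoffs has a symmetric mixed equilibrium, by the fixed point theorem of \citet{Gl}.
\item Integrating out a variable preserves log-concavity \citep{Pr}.
\end{itemize}

\subsection{Useful Lemmas}

\begin{lemma}\label{l:path}
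From a platform $x$ with $|m-x|=d$, the smallest loss in $k$ steps is $ad^2/(a+k)$.
\end{lemma}
\begin{proof}
By the triangle and Cauchy--Schwarz inequalities, a campaign with loss $L$ satisfies
\[
d\le|m-y^k|+\sum_l|y^l-y^{l-1}|\le\sqrt{1+k/a}\,\sqrt L .
\]
Equality holds when every step equals $(m-x)/(a+k)$.
\end{proof}

\begin{lemma}\label{l:bounded}
There are $R,\kappa>0$ and an atomless probability $\nu$ on $B_R$, depending only on $f$, such that for $\eps\le\kappa/2$ and $|x|\ge R$,
\begin{equation}\label{eq:dom}
g_i(\nu,z)-g_i(x,z)\ge\begin{cases}3\kappa&\text{if }|z|\le2|x|,\\-2\kappa&\text{otherwise.}\end{cases}
\end{equation}
In every equilibrium with $\eps\le\kappa/2$, both platforms lie in $B_R$ almost surely.
\end{lemma}
\begin{proof}
Let $\nu$ be the law of $m$ conditioned on a ball of positive probability. The function $z\mapsto G(\nu,z)$ is continuous and positive, and tends to $1$ at infinity. So its infimum $v_0$ is positive.

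Let $|x|\to\infty$ along a sequence of pairs $(x,z)$. If $z$ stays bounded, then $G(x,z)\to0$. If $|z|\to\infty$, then $G(\nu,z)\to1$, and if in addition $|z|\le2|x|$, then $\limsup G(x,z)\le\frac34$. Choose $\kappa>0$ with $4\kappa<\min(v_0,\frac14)$. By passing to subsequences, we see that for $R$ large and $|x|\ge R$ the difference $G(\nu,z)-G(x,z)$ is at least $-\kappa$ for all $z$, and at least $4\kappa$ when $|z|\le2|x|$. Now \eqref{eq:approx} gives \eqref{eq:dom}.

Let $(\mu_1,\mu_2)$ be the first-stage strategies of an equilibrium. Suppose that candidate $i$ has a best reply $x$ with $|x|\ge R$, and put $q=\mu_j(B_{2|x|})$. By \eqref{eq:dom}, $3q-2(1-q)\le0$, so $q\le\frac25$. In particular $j$ has a best reply of norm greater than $2|x|$. Alternating between the candidates, we get $\mu_j(B_r)\le\frac25$ for arbitrarily large $r$, which is impossible.
\end{proof}

\begin{lemma}\label{l:atom}
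In the limit game, an atom of a mixed strategy $\mu$ is never a best reply to $\mu$.
\end{lemma}
\begin{proof}
Let $\mu(\{x\})=q>0$ and $u=m-x$. Write $H(x,z)$ for the integrand in \eqref{eq:G}. For $r>0$ and a coordinate vector $e$, put
\[
D_e(z)=H(x+re,z)+H(x-re,z)-2H(x,z).
\]
If $|m-z|\le|u|$, then $H(x,z)=0$ and $D_e(z)\ge0$. Otherwise, dropping the positive parts gives $D_e(z)\ge-2r^2/|m-z|^2$. In both cases $D_e(z)\ge-2\min(1,r^2/|u|^2)$.

At $z=x$ we have $D_e(x)\ge(2r|u\cdot e|-r^2)^+/|u|^2$. Some coordinate satisfies $|u\cdot e|\ge|u|/\sqrt n$. For that coordinate, $D_e(x)\ge r/(\sqrt n|u|)$ whenever $|u|\ge r\sqrt n$. Summing over the coordinates,
\begin{multline*}
\frac1r\sum_e\big[G(x+re,\mu)+G(x-re,\mu)-2G(x,\mu)\big]\\
\ge\frac q{\sqrt n}\,\E\Big[\frac{\mathbf 1\{|u|\ge r\sqrt n\}}{|u|}\Big]-2n\,\E\min\Big(\frac1r,\frac r{|u|^2}\Big).
\end{multline*}

Let $r\to0$. If $\E|u|^{-1}<\infty$, the first term has a positive limit. The second tends to $0$ by dominated convergence, since the minimum is at most $1/|u|$. If $\E|u|^{-1}=\infty$, then $n=1$ because $f$ is bounded. The first term then tends to infinity, while the last expectation is at most $4\sup f$. In both cases some $x\pm re$ does strictly better than $x$.
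\end{proof}

\subsection{Proof of Propositions~\ref{p:second} and~\ref{p:diag}}\label{a:second}

Fix an equilibrium of the subgame, with payoffs $V_1,V_2\ge0$. Let $\bar L_i$ be the essential supremum of $L_i$. Almost every campaign of $i$ wins with probability at least $V_i$, so $\P(L_j\ge L)\ge V_i$ for all $L<\bar L_i$. Hence
\begin{equation}\label{eq:top}
V_i>0\quad\Longrightarrow\quad\bar L_i<\infty\ \text{ and }\ \P(L_j\ge\bar L_i)\ge V_i .
\end{equation}

\emph{Regular subgames.} Let candidate 1 be the favorite. With $k^*$ steps he wins surely, so $V_1\ge\pi(\rho)>0$. Let $A$ be the set of campaigns of candidate 2 that win with probability zero. We claim that candidate 2 plays in $A$ with probability at least $V_1$.

This follows from \eqref{eq:top} unless both losses have an atom at $\bar L_1$. With the late coin, that case cannot occur. By regularity, for one of the candidates $\bar L_1$ is none of the values \eqref{eq:L}. He could lower his loss at no cost and win the tie, which is a strict gain. With the early coin there are two possibilities. If candidate 1 wins ties, \eqref{eq:top} again gives the claim. If he loses them, his campaigns with loss $\bar L_1$ show that $\P(L_2>\bar L_1)\ge V_1$, and the claim follows.

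A campaign in $A$ yields minus its cost. So $V_2=0$, and the only campaign in $A$ that is used is to stay put.

Finally, suppose that $V_1>\pi(\rho)$. Then candidate 1 almost surely takes fewer than $k^*$ steps. Candidate 2 would win surely with $K$ steps and get $\eta>0$, a contradiction. This proves Proposition~\ref{p:second}.

\emph{Identical platforms, early coin.} The same proof applies, with the winner of the toss as favorite and $k^*=K$. The payoffs are $\eta$ and $0$.

\emph{Identical platforms, late coin.} Suppose that $V_i>\phi$. The largest number $k$ of steps that $i$ uses satisfies $1-k\phi>\phi$. So $j$ can win surely with $k+1\le K$ steps, and $V_j>0$. Applying \eqref{eq:top} to both candidates gives $\bar L_1=\bar L_2$, and both losses have an atom there. Let $q$ be the mass of $j$'s atom. Then $V_i=q/2-l\phi$, where $l\le k$ is the length of a campaign with loss $\bar L_i$. The best campaign with $l+1$ steps yields at least $q-(l+1)\phi$. Hence $q/2\le\phi$, and so $V_i\le\phi$, a contradiction.

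For the last assertion, let $K'$ be the largest even integer not above $K$, and let $v=(1-K'\phi)/2\in(0,\phi]$. Let each candidate play the best $k$-step campaign with probability $2v$ for each even $k\le K'$, and $2(\phi-v)$ for each odd $k<K'$. These probabilities sum to one. Staying put yields $v$. Consecutive probabilities average to $\phi$, so every $k\le K'$ yields $v$. If it is available, $k=K'+1$ yields $2v-\phi\le v$. This is therefore an equilibrium with the stated payoff. \qed

\subsection{Proof of Theorem~\ref{th:general}}\label{a:general}

Take $R,\kappa,\nu$ from Lemma~\ref{l:bounded}, and assume $\eps\le\kappa/2$.

(i) We use an approximation argument in the spirit of \citet{DM}. Let $D(x,z)=\P(|m-x|<|m-z|)$ for $x\ne z$, and $D(x,x)=\frac12$. With the early coin, both candidates have the payoff $g=\eta D+S$ on all of $\R^{2n}$, where
\[
S(x,z)=\phi\sum_{k<K}\P\big(|m-x|^2<\rho_k|m-z|^2\big).
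\]
The function $S$ is continuous, $D$ is continuous off the diagonal, and $D(x,z)+D(z,x)=1$.

Define $g^\ell$ by replacing $D$ with $\frac12+\min(1,\ell|x-z|)(D-\frac12)$. It is continuous, so it has a symmetric equilibrium $\mu^\ell$ on $B_R$. Along a subsequence, $\mu^\ell\to\mu$ weakly, and
\[
g^\ell(\mu^\ell,\mu^\ell)=\eta/2+S(\mu^\ell,\mu^\ell)\to g(\mu,\mu).
\]
We check that $g(x,\mu)\le g(\mu,\mu)$ for every $x$.
\begin{itemize}
\item If $x\in B_R$ is not an atom of $\mu$, then $g^\ell(x,\mu^\ell)\to g(x,\mu)$, and the equilibrium inequality passes to the limit.
\item If $x\notin B_R$, then $g(x,\mu)\le g(\nu,\mu)$ by \eqref{eq:dom}. Since $\nu$ is atomless, the first case applies.
\item If $x$ is an atom, let $r\to0$ through values for which $x\pm re$ are not atoms, for a fixed unit vector $e$. For every $z$, including $z=x$, the average of $g(x+re,z)$ and $g(x-re,z)$ tends to $g(x,z)$. The inequality follows from the first two cases.
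\end{itemize}
So $(\mu,\mu)$, followed by equilibria of the subgames, is an equilibrium.

(ii) By Lemma~\ref{l:bounded}, the first-stage strategies are supported in $B_R$, so they have weak limit points. By \eqref{eq:approx}, $G(\mu_i,\mu_j)\ge G(x,\mu_j)-2\eps$ for all $x$. This passes to the limit because $G$ is bounded and continuous.

(iii) Suppose that the claim fails for some $\beta$. Then there are equilibria with $\eps\to0$ and $\delta\to0$ in which $\P(|x_1-x_2|<\delta)>\beta$. Let $(\mu_1,\mu_2)$ be a limit point. The product $\mu_1\otimes\mu_2$ gives mass at least $\beta$ to every closed set $\{|x_1-x_2|\le r\}$, hence to the diagonal. So $\mu_1$ and $\mu_2$ have a common atom. By (ii) this atom is a best reply to $\mu_2$, which contradicts Lemma~\ref{l:atom}.

(iv) Given the platforms, the expected total cost is one minus the sum of the payoffs. By \eqref{eq:approx} it is within $2\eps$ of
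\[
1-G(x_1,x_2)-G(x_2,x_1)=\E\big[\min(d_1,d_2)^2/\max(d_1,d_2)^2\big].
\]
This function is continuous and positive, so it has a positive minimum on $B_R\times B_R$. \qed

\subsection{Proof of Proposition~\ref{p:unif}}\label{a:unif}

(i) Put $\theta_k=\sqrt{\rho_k}$. For $z\in(0,1]$ and $\theta\in[0,1)$, formula \eqref{eq:pi} gives $g(\theta z,z)=z\,\Gamma(\theta)$, where
\[
\Gamma(\theta)=\eta\,\frac{1+\theta}2+\phi\sum_{k<K}\Big[\frac{\theta+\theta_k}{1+\theta_k}-\frac{(\theta-\theta_k)^+}{1-\theta_k}\Big].
\]
This function is piecewise linear on $[0,1]$ with kinks at the $\theta_k$, and it increases on $[0,\theta_0]$. On $[\theta_{K-1},1]$ its slope is
\[
\frac\eta2-\phi\sum_{k<K}\frac{2\theta_k}{1-\theta_k^2}\le\frac\phi2-2\phi\sqrt{(a+K)(a+K-1)}<0 .
\]
So $\Gamma$ is maximized at some $\theta=\theta_k$ with $k<K$.

Let the opponent stand at $z=\frac1{1+\theta}\in(\frac12,1)$. The platform $\theta z=1-z$ yields $z\max\Gamma$, and is optimal in $[0,z)$. By reflection, a platform in $(z,1]$ yields at most $(1-z)\max\Gamma$. A platform outside $[0,1]$ does no better than the nearest endpoint.

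It remains to consider the deviation to $z$, after which we select the equilibrium of Proposition~\ref{p:diag}. If it pays $\eta/2$, it is unprofitable because $\Gamma(1)=\eta$. Otherwise $K\ge3$ and it pays $(\eta+\phi)/2$. In that case $\theta_{K-1}>\theta_{K-2}>\frac12$, so
\[
\Gamma(\tfrac12)\ge\tfrac34\eta+\tfrac43\phi\ge\eta+\phi,
\]
and the deviation is again unprofitable. The other candidate's problem is symmetric.

(ii) By Theorem~\ref{th:general}(ii) and \eqref{eq:approx}, it suffices to identify the pure equilibria of the limit game. With $r=1-\theta$,
\[
G(\theta z,z)=z\int_{r/2}^1\Big(\frac{2r}u-\frac{r^2}{u^2}\Big)du=z\Big(2r\log\frac2r-2r+r^2\Big).
\]
The derivative in $r$ is $2z(\log\frac2r-2+r)$. It is strictly decreasing on $(0,1]$ and vanishes at $r=1-\theta^*$. The maximum is $z(1-\theta^{*2})$.

A best reply always has a positive payoff. So equilibrium platforms are distinct, and they lie in $[0,1]$, since moving to the nearest endpoint would be a strict gain. With $x_1<x_2$ we must have $x_1=\theta^*x_2$ and $1-x_2=\theta^*(1-x_1)$. These equations give the stated platforms and payoffs. \qed

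\subsection{Proof of Theorem~\ref{th:gauss}}\label{a:gauss}

Choose coordinates in which $\Sigma$ is diagonal, with entries $\lambda_1=\sigma^2>\lambda_2\ge\dots\ge\lambda_n>0$. Let $f_1$ be the density of $m_1$. Write the platforms as $x_1=c+w$ and $x_2=c-w$. Best replies have positive payoffs, so $w\ne0$ in any pure equilibrium of the limit game.

\medskip\noindent\emph{Step 1: smoothness.}
For a bounded measurable function $p$ and a $C^2$ function $\varphi$ with $\|\varphi\|<\infty$, put
\[
I_{p,\varphi}(x,z)=\int p\Big(\frac{|m-x|^2}{|m-z|^2}\Big)\varphi(m)\,dm .
\]
Fix $x^0\ne z^0$. For $(x,z)$ in a small neighborhood there is a similarity $A_{x,z}$ of $\R^n$, smooth in $(x,z)$, that maps $x^0$ to $x$ and $z^0$ to $z$. Similarities preserve ratios of distances, so
\[
I_{p,\varphi}(x,z)=\int p\Big(\frac{|m-x^0|^2}{|m-z^0|^2}\Big)\varphi(A_{x,z}m)\,|\det A_{x,z}|\,dm .
\]
For compactly supported $\varphi$ we can differentiate twice under the integral. On that neighborhood we obtain
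\begin{equation}\label{eq:C2}
\|I_{p,\varphi}\|_{C^2}\le C\,\sup|p|\;\|\varphi\|,
\end{equation}
with $C$ independent of $p$ and $\varphi$. By approximation, $I_{p,\varphi}$ is $C^2$ and satisfies \eqref{eq:C2} whenever $\|\varphi\|<\infty$.

In particular $G$ is $C^2$ off the diagonal. The gradient of candidate 1's payoff in his own platform is $2\Phi(c,w)$, where
\[
\Phi(c,w)=\int_{u\cdot w>0}\frac{u-w}{|u+w|^2}\,f(c+u)\,du .
\]
Since $f$ is even, candidate 2's gradient is $-2\Phi(-c,w)$.

\medskip\noindent\emph{Step 2: pure equilibria are centered.}
Let $\xi=\Sigma^{-1}c$. The first-order conditions $\Phi(\pm c,w)=0$ read
\[
\int_{u\cdot w>0}\frac{u-w}{|u+w|^2}\,e^{\mp\xi\cdot(u-w)}f(u)\,du=0 .
\]
Subtract one from the other and take the scalar product with $\xi$. The resulting integrand is a positive multiple of $y\sinh y\ge0$, where $y=\xi\cdot(u-w)$. So $\xi=0$, and $c=0$.

\medskip\noindent\emph{Step 3: pure equilibria lie on principal axes.}
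We use the identity $|u+w|^{-2}=\int_0^\infty e^{-t|u+w|^2}dt$. Put $F_t(u)=e^{-t|u+w|^2}f(u)$ and $P_t=\int_{u\cdot w>0}F_t$. Then
\[
\partial_jF_t=-\big[(\lambda_j^{-1}+2t)u_j+2tw_j\big]F_t .
\]
Integrating this over the half-space, by the divergence theorem, gives
\[
\int_{u\cdot w>0}u_jF_t=\frac{\lambda_jw_j}{1+2t\lambda_j}\,Q_t,\qquad\text{where }Q_t=\frac1{|w|}\int_{u\cdot w=0}F_t-2tP_t .
\]
Multiplying by $w_j$ and summing over $j$ shows that $Q_t>0$. Integrating in $t$, we get
\begin{equation}\label{eq:Lambda}
\Phi_j(0,w)=w_j\,\Lambda(w,\lambda_j),\qquad\Lambda(w,\lambda)=\int_0^\infty\Big(\frac{\lambda\,Q_t}{1+2t\lambda}-P_t\Big)dt .
\end{equation}
The integrand decays exponentially in $t$, because $|u+w|\ge|w|$ on the half-space. So $\Lambda$ is continuous in $w\ne0$. It is \emph{strictly increasing in $\lambda$}, because $Q_t>0$.

If $\Phi(0,w)=0$, all coordinates with $w_j\ne0$ therefore have the same $\lambda_j$. That is, $w$ is an eigenvector.

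\medskip\noindent\emph{Step 4: the first axis contains one solution, up to sign.}
For $y>0$, let $W(y)=\E[(y^2+\sum_{j\ge2}m_j^2)^{-1}]$ and $\zeta(y)=yW'(y)/W(y)$. The function $W$ is strictly decreasing and $y^2W(y)$ is nondecreasing, so $\zeta\ge-2$. Moreover,
\[
W(e^v)=\int_\R\exp\Big(\tau-e^{\tau+2v}-\tfrac12\sum_{j\ge2}\log(1+2\lambda_je^\tau)\Big)d\tau .
\]
The integrand is log-concave in $(\tau,v)$. So $W(e^v)$ is log-concave in $v$, which means that $\zeta$ is nonincreasing.

For $s>0$, define
\[
\chi(s)=\Phi_1(0,se_1)=\int_0^\infty(u-s)W(u+s)f_1(u)\,du .
\]
Substitute $u=s\omega$ and differentiate. At a zero of $\chi$,
\[
\chi'(s)=s\int_0^\infty(\omega-1)\Big[\zeta\big(s(1+\omega)\big)-\frac{s^2\omega^2}{\sigma^2}\Big]W\big(s(1+\omega)\big)f_1(s\omega)\,d\omega .
\]
The bracket is strictly decreasing in $\omega$. Since $\chi(s)=0$, we may subtract from it its value at $\omega=1$. This shows that $\chi'(s)<0$ at every zero, so $\chi$ has at most one zero.

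Since $W$ is strictly decreasing, $\chi(s)<W(2s)\int_0^\infty(u-s)f_1(u)\,du$. Hence $\chi(\sigma\sqrt{2/\pi})<0$. Since $y^2W(y)$ is nondecreasing,
\[
\chi(s)\ge4s^2W(2s)\int_0^\infty\frac{u-s}{(u+s)^2}f_1(u)\,du .
\]
Take $s=\sigma/4$ and integrate by parts. The last integral is a positive multiple of
\[
\int_0^\infty M(4u)\,ue^{-u^2/2}du,\qquad\text{where }M(\omega)=\log(1+\omega)-\frac{2\omega}{1+\omega}.
\]
The function $\omega M'(\omega)=\omega(\omega-1)/(1+\omega)^2$ is at most $\frac{12}{25}$ for $\omega\le4$ and at least $\frac{12}{25}$ for $\omega\ge4$. So $M(4u)\ge M(4)+\frac{12}{25}\log u$. Now $M(4)=\log5-\frac85>0$, and
\[
\int_0^\infty u\log u\;e^{-u^2/2}du=\tfrac12(\log2-\gamma)>0,
\]
where $\gamma\approx0.577$ is Euler's constant. Thus $\chi(\sigma/4)>0$. From now on $s$ denotes the unique zero of $\chi$. It lies in the stated interval.

\medskip\noindent\emph{Step 5: $se_1$ is the unique best reply to $z=-se_1$.}
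Write a platform as $z+v$, and let $U=m-z$. Then
\[
G(z+v,z)=\int_0^\infty\E\big[e^{-t|U|^2}(2v\cdot U-|v|^2)^+\big]dt .
\]
After reweighting by $e^{-t|U|^2}$, the vector $U$ is Gaussian with mean $se_1/(1+2t\lambda_1)$. Its coordinates are independent, with variances $\lambda_j/(1+2t\lambda_j)$. Among vectors $v$ of length $\Delta>0$, the vector $\Delta e_1$ maximizes the variance of $v\cdot U$ and uniquely maximizes its mean. The expected positive part of a Gaussian variable is strictly increasing in both. So it suffices to maximize
\[
J(\Delta)=G(z+\Delta e_1,z)=\int_{\Delta/2}^\infty(2\Delta y-\Delta^2)W(y)f_1(y-s)\,dy .
\]

Put $\psi(y)=y^3W(y)f_1(y-s)$. Differentiating and integrating by parts,
\[
J'(\Delta)=2\int_{\Delta/2}^\infty\frac{y-\Delta}{y^3}\,\psi\,dy=\int_{\Delta/2}^\infty\frac{2y-\Delta}{y^2}\,\psi'\,dy,
\qquad J''(\Delta)=-\int_{\Delta/2}^\infty\frac{\psi'}{y^2}\,dy .
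\]
We have $y\psi'/\psi=3+\zeta(y)+y(s-y)/\sigma^2$. This is positive for $y\le s$, and decreases strictly to $-\infty$ for $y\ge s$. So $\psi'$ changes sign once, from positive to negative, at some $y_0$.

If $J'(\Delta)=0$, then $\Delta<2y_0$. Since $(y-y_0)\psi'(y)<0$ for $y\ne y_0$,
\[
0=J'(\Delta)<(2y_0-\Delta)\int_{\Delta/2}^\infty\frac{\psi'}{y^2}\,dy=-(2y_0-\Delta)J''(\Delta).
\]
Thus $J''<0$ at every critical point. A critical point is therefore unique, and it is the strict global maximum. Finally $J'(2s)=2\chi(s)=0$. By symmetry between the candidates, this proves (i).

\medskip\noindent\emph{Step 6: stability.}
The gradient dynamics are
\[
\dot c=\Phi(c,w)-\Phi(-c,w),\qquad\dot w=\Phi(c,w)+\Phi(-c,w).
\]
At an equilibrium $(0,w)$, the Jacobian is block diagonal with blocks $2\partial_c\Phi$ and $2\partial_w\Phi$. Using $\Phi(0,w)=0$,
\[
\partial_c\Phi(0,w)=-\Big(\int_{u\cdot w>0}\frac{(u-w)(u-w)^\top}{|u+w|^2}f(u)\,du\Big)\Sigma^{-1}.
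\]
This is minus a product of two positive definite matrices, so its eigenvalues are negative. By \eqref{eq:Lambda}, if $w_j=0$ then row $j$ of $\partial_w\Phi$ is $\Lambda(w,\lambda_j)e_j^\top$.

At $w=se_1$ the block $\partial_w\Phi$ is therefore triangular. Its eigenvalues are $\chi'(s)<0$ and, for $j\ge2$, $\Lambda(w,\lambda_j)<\Lambda(w,\lambda_1)=0$. So this equilibrium is stable and its Jacobian is invertible. The same holds at $-se_1$.

By Steps 2--4, any other pure equilibrium has $w_1=0$ and $\Lambda(w,\lambda_j)=0$ for some $j\ge2$. Then $\Lambda(w,\lambda_1)>0$ is an eigenvalue of $\partial_w\Phi$, and the equilibrium is unstable. This proves (ii).

\medskip\noindent\emph{Step 7: persistence.}
Let $g_i$ be the payoffs under $\tilde f$ with friction $\eps$, and keep $G$ for the limit payoff under $f$. Off the diagonal, $g=I_{p,\tilde f}$, where $p=\pi$ on $[0,1)$ and $p=0$ elsewhere. We know that $|p|\le1$ and $|p(\rho)-(1-\rho)^+|\le\eps$. By \eqref{eq:approx} and \eqref{eq:C2}, as $\eps+\|\tilde f-f\|\to0$, the payoffs converge to $G$ uniformly on $\R^{2n}$, and in $C^2$ near $\pm(se_1,-se_1)$.

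At the equilibrium, each candidate's Hessian in his own platform is $\partial_c\Phi+\partial_w\Phi$. Both matrices are diagonal, by the symmetries $u_j\mapsto-u_j$ for $j\ge2$. By Step 6 the Hessian is thus negative definite. Choose disjoint closed balls $N_1,N_2$ around $se_1,-se_1$, of radius less than $\beta$, such that both Hessians are negative definite on $N_1\times N_2$. For small $\delta$ the same holds for $g$.

A zero of a $C^1$ vector field with invertible Jacobian persists under small $C^1$ perturbations. So the first-order conditions for $g$ have a solution $(\tilde x_1,\tilde x_2)$, which tends to $(se_1,-se_1)$ as $\delta\to0$. By concavity, $\tilde x_i$ is optimal within $N_i$.

As $|x|\to\infty$, $G(x,z)\to0$ uniformly for bounded $z$. With Step 5 and continuity, this shows that under $G$ any deviation outside $N_i$ loses at least a fixed positive amount, at all profiles close enough to $(se_1,-se_1)$. By uniform convergence, such deviations are also unprofitable under $g_i$ for small $\delta$. This includes the deviation to the opponent's platform, and proves (iii). \qed

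\subsection{Proof of Proposition~\ref{p:path}}\label{a:path}

Let $k_1,k_2$ be the random numbers of steps, and put $b_1=\phi k_1/\rho$ and $b_2=\phi k_2$. These variables are bounded. Pass to a subsequence on which their distribution functions converge weakly to $F_1$ and $F_2$.

Fix a common continuity point $b\in(0,1)$. Since $a\phi\to0$, formula \eqref{eq:L} shows that the challenger can win with probability at least $F_1(b)-o(1)$ by spending about $b$. Likewise, the favorite can win with probability at least $F_2(b)-o(1)$ by spending about $\rho b$. By Proposition~\ref{p:second},
\[
F_1(b)\le b,\qquad F_2(b)\le1-\rho+\rho b .
\]
So the limiting means satisfy $\E b_1\ge\frac12$ and $\E b_2\ge\frac\rho2$. Total spending equals one minus the sum of the payoffs, so in the limit $\rho\,\E b_1+\E b_2=\rho$. All these inequalities are therefore equalities. This determines $F_1$ and $F_2$, and proves (i).

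The probability that the challenger stays put is at least $1-\rho-o(1)$ by Proposition~\ref{p:second}, and at most $F_2(0)+o(1)=1-\rho+o(1)$. This gives (ii).

The challenger's payoff is zero, so his winning probability equals his expected spending, which tends to $\rho/2$. He wins only if he moves. This gives (iii).

If the favorite takes $k_1\ge1$ steps, his loss is almost surely below $ad_1^2/(a+k_1-1)$, since otherwise he could save a step. By (i) and $a\phi\to0$, this bound tends to zero in probability. The winner's loss is at most the favorite's, and it bounds the squared distance from his final platform to $m$. This gives (iv). \qed

\subsection{Proof of Proposition~\ref{p:ext}}\label{a:ext}

(i) By the triangle and Jensen inequalities, the smallest loss from distance $d$ in $k\ge1$ steps is
\[
\ell_k(d)=\min_{0\le r\le d}\big\{(d-r)^2+kh(r/k)\big\},
\]
and $\ell_0(d)=d^2$. It is nonincreasing in $k$ and strictly increasing in $d$. Let $d_1\le d_2$, with candidate 1 winning the toss if $d_1=d_2$. The early-coin argument of Appendix~\ref{a:second} gives the payoffs $1-\phi k^*$ and $0$. Here $k^*$ is the least $k$ for which the loss $\ell_k(d_1)$ wins against $\ell_K(d_2)$.

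Let $k\to\infty$ while $d$ tends to a positive limit $\bar d$. Then $\ell_k(d)\le kh(d/k)\to0$. So the optimal $r$ tends to $\bar d$, and $k^{p-1}\ell_k(d)\to a\bar d^{\,p}$. If $\phi\to0$ and $d_i\to\bar d_i>0$, it follows that for $b\in(0,1)$,
\[
\ell_{\lfloor bK\rfloor}(d_1)/\ell_K(d_2)\to b^{1-p}(\bar d_1/\bar d_2)^p .
\]
Hence $\phi k^*\to(\bar d_1/\bar d_2)^{p/(p-1)}$. By dominated convergence, $g_i(x',z')\to G_p(x,z)$ whenever $\phi\to0$ and $(x',z')\to(x,z)$. Since $X$ is compact and $G_p$ is continuous, the convergence is uniform. In particular, for any $\delta>0$, an equilibrium of $G_p$ is a $\delta$-equilibrium for small $\phi$.

Let $\nu$ be the law of $m$, and let $v_0=\min_{z\in X}G_p(\nu,z)>0$. Since $G_p$ vanishes on the diagonal, we can choose $\delta\in(0,v_0/8]$ such that $G_p(x,z)\le v_0/2$ whenever $|x-z|<\delta$. In a $\delta$-equilibrium, the deviation to $\nu$ gives
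\[
v_0-\delta-o(1)\le\E\,G_p(x_1,x_2)\le v_0/2+\P(|x_1-x_2|\ge\delta).
\]
The claim follows.

(ii) A concave $h$ is subadditive, so no campaign has a smaller loss than the best single step. The favorite therefore wins surely with one step and gets at least $1-\phi$. The challenger's payoff then lies in $[0,\phi]$. Integrating over $m$ gives the bound. \qed

\end{document}
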